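# Tight Bounds for Relax-and-Round on the Covering Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the covering Steiner problem we must connect $k_i\le K$ vertices from each of $m$ groups of size at most $N$. Konjevod, Ravi and Srinivasan approximate it on trees by repeatedly solving and rounding a linear program that has a large integrality gap. We determine how well this approach can work on trees.

We show that their first algorithm, unchanged, has expected ratio at most $(\frac14+o(1))\log_2N\ln m$ as $N,m\to\infty$, whatever the requirements. When $N$ is superpolylogarithmic and subpolynomial in $m$, no algorithm that buys only edges used by the LP solutions has a smaller leading constant. When $N/K$ lies in this range, the integrality gap is $(\frac14\pm o(1))K\log_2(N/K)\ln m$. If also $K\le N^{1-\epsilon}$, the best ratio of such an algorithm with a fixed number $t$ of LP solutions is $\Theta(K^{1/t}\log N\log m)$. Finally, unless NP has randomized quasi-polynomial algorithms, every polynomial-time algorithm has ratio $\Omega(\log N\log m)$ for $(\log m)^C\le N\le 2^{(\log m)^{1-\epsilon}}$, where $C$ is an absolute constant.

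## 1 Introduction

### 1.1 Problem statement

An instance of the *covering Steiner problem* consists of a graph $G$ with edge costs $c_e\ge0$, vertex sets $g_1,\dots,g_m$ called *groups*, and integer *requirements* $k_i\le|g_i|$. A tree is feasible if it has at least $k_i$ vertices in $g_i$ for each $i$. We write $OPT$ for the least cost of a feasible tree. Members of groups are *terminals*. Throughout, $N$, $K\le N$ and $m$ are upper bounds on the group sizes, the requirements and the number of groups.

### 1.2 Notation and terminology

In a rooted tree, $\mathrm{pe}(\cdot)$ is the edge just above a vertex or edge, and $T(e)$ is the subtree below $e$. For a leaf $j$ we abbreviate $x_{\mathrm{pe}(j)}$ to $x_j$, and $x(A)=\sum_{j\in A}x_j$. Put
$$\Phi(N,m)=\tfrac14\log_2N\cdot\ln m .$$
Asymptotic statements refer to sequences of parameters. We call $(N,m)$ *moderate* if
$$m\to\infty,\qquad \frac{\log N}{\log\log m}\to\infty,\qquad \frac{\log N}{\log m}\to0 .$$

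### 1.3 Assumptions

As in [13], $G$ is a tree, solutions must contain a given root, and the groups are disjoint sets of leaves. In Section 4 we let groups overlap. Giving each group its own zero-cost leaf at each of its vertices restores disjointness and changes neither $OPT$ nor $N,K,m$.

### 1.4 Special cases and earlier work

The case $m=1$ contains the $k$-MST problem. The case $K=1$ is the group Steiner problem, for which Garg, Konjevod and Ravi [5] obtained ratio $O(\log N\log m)$ on trees.

For general requirements, Konjevod, Ravi and Srinivasan [13] gave a relaxation whose gap can approach $K$. By solving it again after each rounding, they still obtained ratio $O(\log N\log(mK))$, and they designed a second algorithm for large $K$; see also Even, Kortsarz and Slany [4]. Gupta and Srinivasan [8] reached $O(\log N\log m)$ with a further modified algorithm. Im, Nagarajan and van der Zwaan [12] gave an exponential-size relaxation with polylogarithmic gap.

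The closest lower bounds concern $K=1$. Halperin et al. [10] proved an integrality gap of $\Omega(\log^2m)$, and Halperin and Krauthgamer [11] proved hardness $\Omega(\log^{2-\epsilon}m)$. Under stronger assumptions, Grandoni, Laekhanukit and Li [6] raised the latter to $\Omega(\log^2m/\log\log m)$. In these constructions a group branches polylogarithmically many ways at each level, so the bounds fall short of $\log N\log m$ by a factor of order $\log\log m$.

Recent preprints [3, 7, 9] improve the algorithms for general graphs. In particular, [7] obtains ratio $O(\log^2m)$ for the covering Steiner problem. For moderate $(N,m)$, the bound $\log N\log m$ is the smaller one.

### 1.5 Results

Call an algorithm *relax-and-round* if it repeatedly solves the residual relaxation of [13] and buys only edges on which the current solution is positive. It may use unlimited computation to choose among these edges. We prove the following for trees.

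* **The ratio of the method.** The first algorithm of [13] has expected ratio at most $(1+o(1))\Phi(N,m)$ as $N,m\to\infty$, for all $K$. Thus the $\log K$ in its guarantee comes only from the analysis. For moderate $(N,m)$, every relax-and-round algorithm has ratio at least $(1-o(1))\Phi(N,m)$ (Theorems 3.3 and 5.2).
* **The integrality gap.** For moderate $(N/K,m)$ and arbitrary $K$, the gap is $(1\pm o(1))K\,\Phi(N/K,m)$ (Theorem 5.3).
* **The number of LP solutions.** For fixed $t$ and $\epsilon>0$, moderate $(N/K,m)$ and $K\le N^{1-\epsilon}$, the best ratio of a relax-and-round algorithm that solves $t$ programs is $\Theta(K^{1/t}\log N\log m)$ (Theorems 3.4 and 5.4).
* **Arbitrary algorithms.** Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, the ratio $O(\log N\log m)$ is optimal up to a constant factor for $(\log m)^C\le N\le2^{(\log m)^{1-\epsilon}}$ (Theorem 6.3).

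For the upper bounds, we replace the use of Janson's inequality in [13] by a bound on a Laplace transform. It is related to the capacity estimates for tree percolation of Lyons [15] and Marchal [16].

For the lower bounds, we start from the recursively sampled groups of [10, 11]. Our analysis uses a single inequality that remains effective when a group branches only two or three ways. Requirements then enter through a layered version of the gap example of [13]. Trade-offs of the shape $K^{1/t}$ are also known for rounds of adaptivity in stochastic covering [1].

## 2 The linear relaxation

Let $S$ be the rooted subtree bought so far. Put $g_i'=g_i\setminus S$, and let $r_i=\max\{0,k_i-|g_i\cap S|\}$ be the *deficit* of $g_i$. The residual relaxation of [13] is
$$
\begin{aligned}
\min\ \sum_{e\notin S}&c_ex_e\\
x(g_i')&=r_i&&\text{for all }i,\\
x(g_i'\cap T(e))&\le r_ix_e&&\text{for all }i,e,\\
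x_e&\le x_{\mathrm{pe}(e)}&&\text{for all }e\text{ not at the root},\\
0\le x_e&\le1&&\text{for all }e.
\end{aligned}\tag{2.1}
$$
Call its value $LP(S)$. An optimal tree with its surplus leaves removed is feasible, so $LP(S)\le OPT$. The *integrality gap* is $OPT/LP(S)$ when $S$ is the root alone.

A *relax-and-round algorithm* starts with $S$ equal to the root. In each *phase* it takes an optimal solution $x$ of (2.1) and enlarges $S$ using edges with $x_e>0$. A run is *successful* if the final $S$ is feasible. We write $L\le OPT$ for the largest LP value met during a run. The tree algorithms of [13] and [8] are of this kind.

A *rounding* of $x$ is the following experiment from [5]. Mark each edge $e$ with $x_e>0$ independently, with probability $x_e/x_{\mathrm{pe}(e)}$, or $x_e$ if $e$ is at the root. Keep the marked component of the root. Each edge $e$ is kept with probability $x_e$. The first algorithm of [13] buys one rounding per phase until $S$ is feasible.

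## 3 The main algorithm revisited

Fix $0<\eta\le1$, and for $1\le\rho\le N$ put
$$R(\rho)=4+\frac1\eta+\frac{1+\eta}4\log_2\frac N\rho .$$
All our upper bounds follow from one estimate.

**Theorem 3.1.** *Let $x$ satisfy the last two lines of (2.1). Let $A$ be a set of at most $N$ leaves with $0<x(A)\le\rho$ and $x(A\cap T(e))\le\rho x_e$ for all $e$. If $X$ is the number of leaves of $A$ kept by a rounding of $x$, then*
$$\mathbf E\big[\mathrm e^{-\eta X/\rho}\big]\le1-\frac{x(A)}{\rho R(\rho)} .$$

### 3.1 Proof of Theorem 3.1

Delete all edges with $x(A\cap T(e))=0$, and add an edge $e_0$ of value $1$ above the root. Make the tree binary by inserting edges that have the same value as their parent edge. These steps preserve the hypotheses and the distribution of $X$.

Let $n_e$ be the number of leaves below $e$, and let $f_e=x(A\cap T(e))/\rho$, so that $0<f_e\le x_e$. Define $W_e$ from the bottom up. It is $0$ for a leaf edge, and an edge with one child inherits the child's value. If $e$ has two children, indexed $1$ and $2$, then
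$$W_e=W_1+W_2+f_1f_2/x_e .$$
Up to scaling, $W$ plays the role of the parameter $\Delta$ in [13, Theorem 3.2].

**Lemma 3.2.** *If $n_e\le\rho$, then $W_e\le f_en_e/\rho$. Otherwise, $W_e\le f_e\big(2+\frac14\log_2(n_e/\rho)\big)$.*

*Proof.* We use induction. Only an edge with two children needs an argument. Every leaf below $e$ has value at most $x_e$, so $f_2/x_e\le\min\{1,n_2/\rho\}$.

If $n_e\le\rho$, then $W_e\le(f_1n_1+f_2n_2+f_1n_2)/\rho\le f_en_e/\rho$.

If $n_e>\rho$ and, say, $n_1\le\rho$, then $W_1+f_1f_2/x_e\le2f_1$. Adding the bound for $W_2$ gives the claim.

Finally let $n_1,n_2>\rho$ and $q=f_1/f_e$. The binary entropy function satisfies the standard inequality $h(q)\ge4q(1-q)$. Hence $f_1f_2/x_e\le f_eq(1-q)\le f_eh(q)/4$. The claim follows because, by concavity,
$$q\log_2n_1+(1-q)\log_2n_2+h(q)\le\log_2(n_1+n_2).\qquad\square$$

Let $X_e$ count the kept leaves below $e$, and put
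$$v_e=\mathbf E\big[1-\mathrm e^{-\eta X_e/\rho}\big],\qquad R_e=1+\frac1\eta+\Big(1+\frac\eta4\Big)\frac{W_e}{f_e}.$$
We show by induction that $v_e\ge f_e/R_e$. Lemma 3.2 gives $R_{e_0}\le R(\rho)$, so this proves the theorem.

For a leaf edge, the inequality $1-\mathrm e^{-y}\ge y/(1+y)$ gives $v_e\ge x_e\eta/(\rho+\eta)\ge f_e/R_e$. For an edge with one child, nothing changes.

For an edge with two children, the two sides are independent given that $e$ is kept. Therefore
$$v_e=v_1+v_2-v_1v_2/x_e ,$$
which is nondecreasing in $v_1,v_2\in[0,x_e]$. Put
$$q=\frac{f_1}{f_e},\qquad \sigma=\frac{f_1f_2}{f_ex_e}\le q(1-q),\qquad a=qR_2+(1-q)R_1,\qquad b=qR_1+(1-q)R_2 .$$
By induction $v_e/f_e\ge(a-\sigma)/(R_1R_2)$, and by definition $R_e=b+(1+\eta/4)\sigma$. It remains to show that $(a-\sigma)R_e\ge R_1R_2$. With $y=R_1-R_2$,
$$
\begin{aligned}
(a-\sigma)(b+\sigma)-R_1R_2&=q(1-q)y^2+\sigma(1-2q)y-\sigma^2\\
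&\ge\sigma\big(y^2+(1-2q)y-q(1-q)\big)\\
&=\sigma\big((y+\tfrac12-q)^2-\tfrac14\big)\ \ge\ -\sigma/4 .
\end{aligned}
$$
The remaining term $(a-\sigma)\eta\sigma/4$ is at least $\sigma/4$, because $a-\sigma\ge1/\eta$. This completes the proof. $\square$

### 3.2 Analysis

Consider the algorithm that buys $s$ independent roundings of $x$ in each phase. Fix a group. Suppose its deficit was $\rho$ at the start of the phase and is now $d\ge1$. Exactly $\rho-d$ of its terminals have been bought in this phase, so the set $A$ of its unbought terminals has $x(A)\ge d$.

After the next rounding the deficit is $d'=\max\{0,d-X\}\le d\,\mathrm e^{-X/\rho}$. By Theorem 3.1, conditionally on the past,
$$\mathbf E[(d')^\eta]\le d^\eta\Big(1-\frac d{\rho R(\rho)}\Big).\tag{3.2}$$

Write $R=R(1)$. Let $Z$ be the sum of $d/\rho$ over the roundings made so far while the group was unsatisfied, with $d$ measured just before each rounding. By (3.2), $d^\eta\mathrm e^{Z/R}$ is a nonnegative supermartingale. Its initial value is at most $K^\eta$.

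Suppose the group is unsatisfied after $t$ phases, and let $\rho_0\ge\dots\ge\rho_t\ge1$ be its deficits at the phase boundaries. By the inequality of arithmetic and geometric means,
$$Z\ge s\sum_{p=1}^t\frac{\rho_p}{\rho_{p-1}}\ge stK^{-1/t}.$$
Markov's inequality and a union bound now give
$$\Pr[S\text{ is infeasible after }t\text{ phases}]\le mK^\eta\exp\big(-stK^{-1/t}/R\big).\tag{3.3}$$

Choose $1/\eta=\max\{\sqrt{\log_2N},\ \log_2N/\sqrt{\ln m}\}$. As $N,m\to\infty$, we have $R=(\frac14+o(1))\log_2N$ and $\eta\ln K\le\sqrt{\ln m}$.

First take $s=1$. Since $tK^{-1/t}\ge t-\ln K$, summing the tail bound (3.3) shows that the expected number of phases is at most
$$1+\ln K+R(\ln m+\eta\ln K+1)=(1+o(1))\Phi(N,m).$$
Given the past, each phase has expected cost at most $OPT$. This proves the following.

**Theorem 3.3.** *On trees, the first algorithm of [13] has expected cost at most $(1+o(1))\Phi(N,m)\cdot OPT$ as $N,m\to\infty$, uniformly in $K$.*

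Next fix $t$ and take $s=\lceil K^{1/t}R(\ln m+2\sqrt{\ln m})/t\rceil$. The right side of (3.3) is then at most $\mathrm e^{-\sqrt{\ln m}}$, and the expected cost is at most $st\,\mathbf E[L]$.

**Theorem 3.4.** *Let $N,m\to\infty$ and $1\le t\le\log_2N$. On trees, a polynomial-time relax-and-round algorithm with $t$ phases succeeds with probability $1-o(1)$ and has expected cost at most $(1+o(1))K^{1/t}\Phi(N,m)\,\mathbf E[L]$.*

For a single phase we can replace $N$ by $N/K$. Round the first LP solution repeatedly until $S$ is feasible. The function $\rho R(\rho)$ is increasing on $[1,N]$, so in (3.2) it is at most $Q=KR(K)$.

Let $y_l$ be the expectation of $d^\eta$ after $l$ roundings. Since $d$ is a nonnegative integer, $d^{1+\eta}\ge d^{2\eta}\ge d^\eta$. Hence
$$y_{l+1}\le y_l-\max\{y_l^2,y_l\}/Q .$$
The quadratic term gives $1/y_{l+1}\ge1/y_l+1/Q$, so $y_{\lceil Q\rceil}\le1$. By the linear term, after $\lceil Q\ln m\rceil+l$ further roundings, $S$ is infeasible with probability at most $(1-1/Q)^l$. The expected number of roundings is thus at most $Q(\ln m+3)$. Taking $1/\eta=\sqrt{\log_2(N/K)}$, we obtain the following.

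**Theorem 3.5.** *As $N/K\to\infty$ and $m\to\infty$, the integrality gap of (2.1) is at most $(1+o(1))K\,\Phi(N/K,m)$.*

## 4 Hard instances with unit requirements

### 4.1 The recursive tree

A *pattern* is a random $D$-element subset $J$ of $[w]=\{1,\dots,w\}$. Put $\pi_a=\Pr[a\in J]$. The pattern is *exact* if some fixed $Y\subseteq[w]$ always has $|Y\cap J|=1$.

For $\beta,\gamma>0$, write $\varphi(u)=u+\beta u^2$. The pattern is *$(\beta,\gamma)$-colliding* if every $u\in[0,1]^w$ satisfies
$$\sum_a\pi_a\varphi(u_a)\ge\varphi(s)+\gamma\varphi(s)^2,\qquad\text{where } s=\mathbf E\Big[1-\prod_{a\in J}(1-u_a)\Big].\tag{4.4}$$

A pattern defines trees $B_h$, each with a random group. The tree $B_0$ is an edge of cost $1$, and its group is its leaf. The tree $B_{h+1}$ is an edge of cost $1$ with $w$ copies of $B_h$ attached at its lower end. The costs in copy $a$ are multiplied by $\pi_a$. To sample its group, draw $J$ and take the union of independent random groups in the copies $a\in J$. A group of $B_h$ has $D^h$ leaves.

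**Lemma 4.1.** *Suppose the pattern is $(\beta,\gamma)$-colliding. Let $\alpha_0=1/(1+\beta)$ and $\alpha_{h+1}=\alpha_h+2\sqrt{\gamma\alpha_h}$. A rooted subtree of $B_h$ that meets the random group with probability $s$ costs at least $\alpha_h\varphi(s)$.*

*Proof.* The claim is clear for $h=0$ and for a subtree without edges. Take any other subtree of $B_{h+1}$, and let $u_a$ be the probability for its part in copy $a$. Then $s$ is as in (4.4). By induction the cost is at least
$$1+\alpha_h\sum_a\pi_a\varphi(u_a)\ \ge\ \alpha_h\varphi(s)+1+\gamma\alpha_h\varphi(s)^2\ \ge\ \alpha_{h+1}\varphi(s).\qquad\square$$

Since $\sqrt{\alpha_{h+1}}-\sqrt{\alpha_h}\to\sqrt\gamma$, we have $\alpha_H=(\gamma+o(1))H^2$ for fixed $\beta,\gamma$.

Now sample $m_0=H^6w^H$ groups of $B_H$ independently. There are $2^{w^H}$ sets of leaves. By Hoeffding's inequality, with probability at least $1-\mathrm e^{-w^H}$, each of them meets a fraction of the sample that exceeds its true probability by at most $H^{-3}$.

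A subtree with at least one edge costs at least $1$. So, for a colliding pattern, a subtree $U$ that meets a fraction $\hat s$ of the sample has $\hat s\le c(U)(1/\alpha_H+H^{-3})$. In other words,
$$c(U)\ge(\gamma-o(1))H^2\,\hat s\qquad\text{as }H\to\infty,\tag{4.5}$$
where the error term does not depend on $w$.

### 4.2 Composition with set cover

Take a weighted set system with $M$ elements, each in at most $F$ sets, whose cheapest cover has weight $\tau$. For each set, attach a copy of $B_H$ to a common root, with costs multiplied by the weight of the set.

For each element $z$ and each sampled group $g$, create a group $(z,g)$ of requirement $1$. It is the union of the copies of $g$ in the trees of the sets containing $z$. This gives $Mm_0$ groups of size at most $FD^H$.

Consider a feasible tree. For each $g$, the sets in whose copy it meets $g$ form a cover. Averaging over $g$ and applying (4.5) to each copy gives
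$$OPT\ge(\gamma-o(1))H^2\tau\qquad\text{if the pattern is colliding.}\tag{4.6}$$

If the pattern is exact, then $\sum_{a\in Y}\pi_a=1$. The subtree of $B_H$ that always descends into the copies in $Y$ then costs $H+1$ and meets every group. Hence
$$OPT\le(H+1)\tau\qquad\text{if the pattern is exact.}\tag{4.7}$$

### 4.3 Integrality gap

Let $J$ be a uniformly random pair from $[w]$, with $w\ge4$, so that $\pi_a=2/w$. Let $\bar u$ and $\nu$ be the averages of $u_a$ and $u_a^2$. Then
$$s=2\bar u-\frac{w\bar u^2-\nu}{w-1}\le2\bar u .$$
With $\beta=1/(2w-2)$ we get
$$\sum_a\pi_a\varphi(u_a)=2\bar u+\frac\nu{w-1}=s+\frac{w\bar u^2}{w-1}\ge s+\frac{s^2}4 .$$
As $\varphi(s)\le(1+\beta)s$, the pattern is colliding with $\gamma=(\frac14-\beta)/(1+\beta)^2$. This tends to $\frac14$ as $w$ grows.

For the set system we use a standard random example. Fix $0<\epsilon<1$ and put $b=\lceil\ln M\rceil$. Take $b^3$ sets of weight $1$, and place each element in a uniformly random $b^2$ of them.

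A given family of at most $(1-\epsilon)b^2$ sets misses a given element with probability at least
$$\Big(1-\frac{1-\epsilon}{b-1}\Big)^{b^2}=\mathrm e^{-(1-\epsilon)b-O(1)} .$$
It is therefore a cover with probability at most $\exp(-\mathrm e^{\epsilon b-O(1)})$, which is below $2^{-b^3}$ for large $M$. So some such system has $\tau\ge(1-\epsilon)b^2$.

In the composed instance, give value $2^{-h}/b^2$ to the edges at level $h=0,\dots,H$ of every copy. Each group has total value $1$, and its value below an edge $e$ is $0$ or $x_e$. This is a feasible solution of cost $b(H+1)$. By (4.6), the gap is at least $(\gamma-o(1))(1-\epsilon)H\ln M$.

Given moderate $(N,m)$, take
$$H=\Big\lfloor\log_2\frac N{(1+\ln m)^2}\Big\rfloor,\qquad M=\lfloor m/m_0\rfloor .$$
There are at most $m$ groups, each of size at most $N$. Moreover, $H=(1-o(1))\log_2N$, and $m_0=m^{o(1)}$ for fixed $w$. Since $w$ and $\epsilon$ were arbitrary, we have proved the following.

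**Theorem 4.2.** *For moderate $(N,m)$, there are tree instances with unit requirements and integrality gap at least $(1-o(1))\Phi(N,m)$.*

## 5 Large requirements and the number of phases

Let $\Gamma$ be an instance with unit requirements and groups of size at most $N_0$. Scale it so that an optimal LP solution $z$ costs $1$, and let $\Psi$ be its integral optimum. Fix integers $\Lambda,t\ge1$ and a cost $\kappa>1/\Lambda$. Put $\rho_p=\Lambda^{t-p}$ for $0\le p\le t$, and $\rho_{t+1}=0$.

We build an instance in which every requirement is $\rho_0$.

1. Below each terminal $v$ of $\Gamma$, attach a *cluster* of $\rho_0$ zero-cost leaves. They replace $v$ in its group.
2. Attach new edges $h_0,\dots,h_t$ to the root. The edge $h_0$ is free and the others cost $\kappa$.
3. Below $h_p$, give every group $\rho_p-\rho_{p+1}$ zero-cost leaves.

The groups have size at most $\rho_0(N_0+1)$. The edges $h_0,\dots,h_t$ and their leaves form a feasible tree, so $OPT\le t\kappa$. A feasible tree without $h_t$ must reach a cluster of every group, so it costs at least $\Psi$.

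The next lemma shows that the relaxation reveals the edges $h_p$ only one at a time.

**Lemma 5.1.** *Let $p<t$. Suppose $S$ contains no terminal below $h_p$ and none of $h_{p+1},\dots,h_t$. Then every optimal solution of (2.1) vanishes on $h_{p+1},\dots,h_t$. If $S$ also contains $h_0,\dots,h_{p-1}$, then $LP(S)\le c(h_p)+1/\Lambda$.*

*Proof.* We may give value $1$ to the edges of $\Gamma$ in $S$, and value $0$ to the terminal edges in $S$, at no cost. Suppose $S$ contains the top vertex of a cluster of a group with deficit $r$. That cluster has at least $r$ leaves outside $S$, so the group can be served entirely there for free. Call the other groups *open*. An open group has deficit $r\ge\rho_p$.

Suppose each open group satisfies the inequalities of (2.1), but its total value falls short of its deficit $r$ by some $\mu\le\lambda r$. We claim that all open groups can be completed at extra cost at most $\lambda$.

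Set $x'_e=\min\{1,x_e+\lambda z_e\}$ on $\Gamma$, and add $\mu z_v$ to the cluster of each old terminal $v$ of the group. The group's value below an edge $e$ of $\Gamma$ is now at most $\min\{r,\ rx_e+\mu z_e\}\le rx'_e$. Spread the value of each cluster evenly over its $\rho_0\ge r$ leaves. No leaf edge then exceeds its parent edge, and the claim follows.

Now let $x$ be optimal, with $x_{h_q}=\xi>0$ for some $q>p$. Set $x$ to zero on $h_q$ and below it, saving $\kappa\xi$. An open group loses at most $\xi\rho_q\le\xi r/\Lambda$. Completion costs at most $\xi/\Lambda<\kappa\xi$, contradicting optimality.

For the last assertion, give value $1$ to $h_0,\dots,h_p$ and to the unbought leaves of open groups below them. Each open group then lacks $\rho_{p+1}\le r/\Lambda$, so completion costs at most $1/\Lambda$. $\square$

We apply the lemma three times, with $\Gamma$ from Theorem 4.2.

First let $\Lambda=t=1$, $N_0=N-1$ and $\kappa=1+o(1)$. There are no terminals below $h_0$. So the lemma applies with $p=0$ in every phase, and $h_1$ is never bought. A successful run costs at least $\Psi$, whereas $OPT\le\kappa$. This matches Theorem 3.3.

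**Theorem 5.2.** *For moderate $(N,m)$, there are tree instances on which every successful run of every relax-and-round algorithm, with any number of phases, costs at least $(1-o(1))\Phi(N,m)\cdot OPT$.*

Next let $t=1$, $\Lambda=K$, $N_0=\lfloor N/K\rfloor-1$ and $\kappa=2\Psi$. Then $OPT\ge\Psi$, and the initial LP value is at most $1/K$. Together with Theorem 3.5, this determines the gap.

**Theorem 5.3.** *If $(N/K,m)$ is moderate, the largest integrality gap of (2.1) is*
$$\big(\tfrac14\pm o(1)\big)\,K\log_2(N/K)\,\ln m .$$

Finally let $t$ be arbitrary, with $\Lambda=\lfloor K^{1/t}\rfloor$, $N_0=\lfloor N/K\rfloor-1$ and $\kappa=(1+o(1))/\Lambda$. By Lemma 5.1, the bought edges among $h_0,\dots,h_t$ always form an initial segment, which grows by at most one edge per phase. So $t$ phases cannot buy $h_t$, and every LP value they meet is at most $2\kappa$.

**Theorem 5.4.** *If $(N/K,m)$ is moderate, then for each $t\ge1$ there are tree instances on which every successful relax-and-round run with at most $t$ phases costs at least*
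$$(1-o(1))\,\lfloor K^{1/t}\rfloor\,\Phi(N/K,m)\cdot\max\{OPT/t,\ L/2\}.$$

For fixed $t$ and $K\le N^{1-\epsilon}$, this matches Theorem 3.4 up to a constant factor.

**Remark.** If $\Gamma$ is a single edge, the construction has one group of size at most $2K$ and forces a ratio arbitrarily close to $\lfloor K^{1/t}\rfloor/t$. Thus a polylogarithmic ratio needs $\Omega(\log K/\log\log K)$ phases even for one group.

## 6 Extensions

### 6.1 Arbitrary polynomial-time algorithms

To obtain computational hardness, we compare (4.6) with (4.7). This needs patterns for which it is hard to tell exact from colliding.

The PCP theorem [2], followed by Schaefer's clause-by-clause reduction to one-in-three satisfiability [18], gives a constant $\delta>0$ with the following property. A formula can be mapped in polynomial time to a list of three-element subsets of $[w]$. If it is satisfiable, some $Y\subseteq[w]$ meets every triple exactly once. Otherwise, every $Y$ fails to do so for at least a $\delta$ fraction of the triples.

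Let $J$ be a uniformly random triple from the list. In the satisfiable case this pattern is exact.

**Lemma 6.1.** *In the unsatisfiable case, the pattern is $(1/6,\ \delta/131)$-colliding.*

*Proof.* Given $u$, define the random variables
$$Z=\sum_{a\in J}u_a,\qquad Q=\sum_{a\in J}u_a^2,\qquad P=\sum_{\{a,b\}\subset J}u_au_b ,$$
so that $Z^2=Q+2P$. Let $\mu=\mathbf E[Z]$ and $Y=\{a:u_a\ge\mu/2\}$.

If $|Y\cap J|\ge2$, then $2P\ge\mu^2/2$. If $Y\cap J=\emptyset$, then either $Z\le3\mu/4$, or $2P\ge Z(Z-\mu/2)\ge3\mu^2/16$. In all these cases $(Z-\mu)^2+2P\ge\mu^2/16$. Taking expectations,
$$\mathbf E[Q+4P]\ge(1+\delta/16)\mu^2 .$$

The product of the three values $u_a$ is at most $P/3$, so $s\le\mu-\frac23\mathbf E[P]$. Therefore
$$\sum_a\pi_a\varphi(u_a)=\mu+\tfrac16\mathbf E[Q]\ \ge\ s+\tfrac16\mathbf E[Q+4P]\ \ge\ \varphi(s)+\frac{\delta s^2}{96}.$$
Since $\varphi(s)\le7s/6$, inequality (4.4) follows. $\square$

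We also need hard set cover instances in which every element lies in few sets. The construction is that of Lund and Yannakakis [14]. We include it to verify the parameters.

**Lemma 6.2.** *Given a formula of sufficiently large size $n$ and an integer $\ell\ge(\log_2n)^2$, a randomized algorithm builds in time $2^{O(\ell)}$ a weighted set system with at most $8^\ell$ elements, each in at most $\ell^{C_0}$ sets, where $C_0$ is absolute. If the formula is satisfiable, then $\tau\le2$. Otherwise, $\tau\ge\ell/2$ with probability $1-o(1)$.*

*Proof.* By [2] and Raz's parallel repetition theorem [17], we can build a bipartite graph with edge set $E'$ of size $n^{O(\log\ell)}\le2^\ell$, an alphabet $\Sigma$ of size $\ell^{O(1)}$, and maps $\sigma_e:\Sigma\to\Sigma$. An edge $e$ is satisfied when $\sigma_e$ maps the label of its left end to the label of its right end. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $1/\ell^2$ fraction.

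Choose independent uniformly random subsets $C_a$, $a\in\Sigma$, of a set $\Omega$ of size $4^\ell$. Except with probability $(2|\Sigma|+1)^\ell\exp(-2^\ell)$, every cover of $\Omega$ by at most $\ell$ of these sets and their complements uses both $C_a$ and $\Omega\setminus C_a$ for some $a$.

The elements are $E'\times\Omega$. There is one set for each vertex $v$ and label $a$, of weight $\deg(v)/|E'|$. For each edge $e$ at $v$, it contains $\{e\}\times C_{\sigma_e(a)}$ if $v$ is on the left, and $\{e\}\times(\Omega\setminus C_a)$ if $v$ is on the right. Each element lies in at most $2|\Sigma|$ sets. A labeling that satisfies all edges gives a cover of weight $2$.

In a cover of weight below $\ell/2$, at least half of the edges see at most $\ell$ chosen labels at their two ends. Each such edge sees a satisfying pair. Picking a random chosen label at each vertex satisfies at least a $2/\ell^2$ fraction of the edges in expectation. So the formula is satisfiable. $\square$

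Put $C=2C_0$ and fix $0<\epsilon<1$. Let $N(m)$ be computable in time polynomial in $m$, with
$$(\log_2m)^C\le N(m)\le2^{(\log_2m)^{1-\epsilon}}\qquad\text{for all large }m.\tag{6.8}$$
Given a formula of size $n$, set
$$\ell=\lceil(\log_2n)^{2/\epsilon}\rceil,\qquad m=64^\ell,\qquad H=\lfloor\tfrac12\log_3N(m)\rfloor .$$
Compose the formula's pattern with its set system, as in Section 4.2.

The groups have size at most $\ell^{C_0}3^H\le N(m)$. Since $\log w=O(\ell^{\epsilon/2})$ and $H=O(\ell^{1-\epsilon})$, we have $m_0=2^{o(\ell)}$. So there are at most $m$ groups, and we repeat one to get exactly $m$. The construction takes time $2^{O(\ell)}=n^{\mathrm{polylog}\,n}$.

If the formula is satisfiable, (4.7) gives $OPT\le2(H+1)$. If not, (4.6) gives $OPT=\Omega(H^2\ell)$ with probability $1-o(1)$. The ratio of these bounds is $\Omega(\log N(m)\log m)$, with an absolute constant. We conclude:

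**Theorem 6.3.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon<1$, and let $N(m)$ be computable in time polynomial in $m$ and satisfy (6.8). Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm achieves ratio $c\log N(m)\log m$ for the covering Steiner problem on trees with $m$ groups of size at most $N(m)$, even with unit requirements.*

### 6.2 Remaining questions

We have shown that the constant $\frac14$ is optimal only among relax-and-round algorithms; Theorem 6.3 gives a smaller constant. Our matching lower bounds do not cover $N=m^{\Omega(1)}$ with unit requirements. Finally, when $t$ grows, Theorems 3.4 and 5.4 leave a factor of $t$ in the ratio to $OPT$.

## References

[1] A. Agarwal, S. Assadi, and S. Khanna. Stochastic submodular cover with limited adaptivity. In *Proc. SODA*, 2019.

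[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45:501–555, 1998.

[3] Q. Chen and W. Zhu. Almost tight approximation algorithm for group Steiner tree. arXiv:2612.22755, 2026.

[4] G. Even, G. Kortsarz, and W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms*, 1:74–101, 2005.

[5] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37:66–84, 2000.

[6] F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. In *Proc. STOC*, 2019.

[7] Group Steiner tree and directed submodular orienteering. Preprint, arXiv:2612.31745, 2026.

[8] A. Gupta and A. Srinivasan. An improved approximation ratio for the covering Steiner problem. *Theory of Computing*, 2:53–64, 2006.

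[9] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[10] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.*, 36:1494–1511, 2007.

[11] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proc. STOC*, 2003.

[12] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. arXiv:1110.2207, 2011.

[13] G. Konjevod, R. Ravi, and A. Srinivasan. Approximation algorithms for the covering Steiner problem. *Random Structures & Algorithms*, 20:465–482, 2002.

[14] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41:960–981, 1994.

[15] R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 20:2043–2088, 1992.

[16] P. Marchal. The best bounds in a theorem of Russell Lyons. *Electron. Commun. Probab.*, 3:91–94, 1998.

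[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.

[18] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, 1978.
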